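# A Short Proof of the Limit Theorem behind the Linear Shapley Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delegates to a weighted voting assembly have ideal points $t\mu_i+\tilde\epsilon_i$, where $\mu_i$ is a shock common to constituency $i$. Kurz, Maaser and Napel showed, under independence, moment and density conditions, that the delegates' pivot probabilities approach the Shapley value as $t\to\infty$. This note derives their theorem from the fact that finitely many lines with distinct slopes have a last crossing. The proof needs only that the $\mu_i$ are i.i.d. with a continuous distribution function. The $\tilde\epsilon_i$ may be any real random variables that do not depend on $t$. Under the original hypotheses, the argument also gives an error bound of order $1/t$, which cannot be improved in general.

**Keywords:** Shapley value; two-tier voting; weighted median; pivot probability; random order values

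**JEL codes:** C71; D63; D70

## 1 Introduction

Shapley and Shubik (1954) measured a committee member's power by lining up all members in a uniformly random order and asking how often he or she completes a winning coalition. If the committee chooses a policy from an interval, the members' ideal points supply such a line-up. It need not be uniformly distributed, however. A delegate who speaks for the median of many voters tends to be more centrally located than one who speaks for few.

Kurz, Maaser and Napel (2016, Proposition 1), henceforth KMN, proved that this asymmetry disappears when identically distributed constituency shocks dominate individual ones. Pivot probabilities then converge to the Shapley value. This limit theorem underlies their *linear Shapley rule*, which seeks equal influence for all citizens by making each delegate's Shapley value proportional to the represented population.

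KMN's proof constructs an event on which the constituency shocks are far apart and the remaining noise is small. It then estimates the probability of that event. The purpose of this note is to show that neither step is needed. Once all shocks are drawn, each ideal point is an affine function of the parameter $t$, and the constituency shock is its slope. Beyond the last crossing of these lines, the delegates are ordered by slope. The slopes are in uniformly random order, and the theorem follows.

The next section relates this argument to earlier work. Sections 3 and 4 recall the model and the design problem. Section 5 contains the proof and its application to large populations. Section 6 discusses the speed of convergence and the role of the assumptions, and Section 7 concludes.

## 2 Related Literature

The classical answer to the problem of fair representation is the square root rule of Penrose (1946), which concerns independent and equiprobable binary votes. Maaser and Napel (2007) studied an interval of alternatives by simulation. Kurz, Maaser and Napel (2017) obtained a square root rule for that setting when all voters' preferences are i.i.d. The limit theorem for correlated preferences goes back to Kurz, Maaser and Napel (2012, Theorem 2), and a journal version of KMN appeared in 2018.[^1]

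KMN compare the ordering of the ideal points with that of the constituency shocks. I take this idea from them. They implement it in a lemma with four steps:

1. A density bound shows that the scaled shocks are likely to be at least $4t^{1/3}$ apart.
2. Chebyshev's inequality shows that each noise term is likely to be within $t^{1/3}$ of its mean.
3. A lower bound on $t$ absorbs the means.
4. The estimates are combined into a failure probability of order $t^{-2/3}$.

Identity (4) below replaces all four steps.

The other ingredients are standard. Generating the Shapley value from i.i.d. arrival times is familiar from Owen (1972), and values based on non-uniform orderings are treated by Weber (1988). Bounding the difference of two probabilities by the chance that two random objects disagree is the *coupling inequality* (see Lindvall 1992). The proof can also be read as an elementary instance of the continuous mapping principle of Mann and Wald (1943), because the ordering of a vector is locally constant away from ties. None of these results needs to be invoked.

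[^1]: All comparisons refer to the 2016 arXiv version, whose proof is the simplest earlier one known to me. I have not inspected the proofs printed in the 2012 and 2018 versions.

## 3 The Median Voter Model

The model and notation are those of KMN. There are $n$ voters, divided into $m\ge2$ constituencies $\mathcal C_1,\dots,\mathcal C_m$ of positive sizes $n_1,\dots,n_m$. Voter $l\in\mathcal C_i$ has single-peaked preferences with *ideal point*

$$\nu^l=t\mu_i+\epsilon^l .$$

The constituency shocks $\mu_i$ have a continuous distribution function $H$, the individual shocks $\epsilon^l$ have a continuous distribution function $G$, and all shocks are independent. The parameter $t\ge0$ scales the common component.

Delegate $i$ adopts the median ideal point of $\mathcal C_i$, with the lower median used if $n_i$ is even. This position is

$$\lambda_i=t\mu_i+\tilde\epsilon_i , \tag{1}$$

where $\tilde\epsilon_i$ is the median of $\{\epsilon^l : l\in\mathcal C_i\}$.

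The assembly uses weights $w_1,\dots,w_m\ge0$, not all zero, and a quota $\tilde q=q\sum_j w_j$ with $q\in[0.5,1)$. The game $v=[\tilde q;w_1,\dots,w_m]$ has $v(S)=1$ if $\sum_{j\in S}w_j>\tilde q$, and $v(S)=0$ otherwise. In any ordering of the delegates exactly one is *pivotal*, namely the first at whom the accumulated weight exceeds $\tilde q$.

The *ordering of a vector* $\mathbf x\in\mathbb R^m$ lists the delegates by increasing $x_i$, with lower indices first in case of ties. The collective decision $x^*$ is the ideal point of the delegate who is pivotal in the ordering of $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_m)$.

## 4 Fair Representation and Pivot Probabilities

Let $\pi_i(t)$ be the probability that delegate $i$ is pivotal in the ordering of $\boldsymbol\lambda$. Voter $l$'s influence is $p^l=\Pr(x^*=\nu^l)$, and representation is *fair* if $p^l=1/n$ for all $l$.

The voters' ideal points are almost surely distinct. Up to a null set, the event that $i$ is pivotal is therefore the disjoint union of the events $\{x^*=\nu^l\}$ for $l\in\mathcal C_i$. These are equally likely, since swapping two individual shocks within $\mathcal C_i$ changes neither the joint distribution nor $x^*$. Hence, as in KMN,

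$$p^l=\frac{\pi_i(t)}{n_i}\qquad\text{for } l\in\mathcal C_i , \tag{2}$$

and fairness amounts to $\pi_i(t)=n_i/n$ for all $i$.

The *Shapley value* (Shapley 1953) of delegate $i$ is

$$\phi_i(v)=\sum_{S\subseteq\{1,\dots,m\}\setminus\{i\}}\frac{|S|!\,(m-|S|-1)!}{m!}\,\bigl[v(S\cup\{i\})-v(S)\bigr]. \tag{3}$$

The numerator counts the orderings in which $S$ is the set of $i$'s predecessors. So $\phi_i(v)$ is the fraction of all $m!$ orderings in which $i$ is pivotal.

## 5 Convergence to the Shapley Value

The limit theorem concerns any ideal points of the form (1), whether or not the $\tilde\epsilon_i$ are medians. KMN assume that all $2m$ variables are mutually independent, that the $\tilde\epsilon_i$ have finite second moments, and that the $\mu_i$ share a bounded density. The following statement contains theirs.

**Proposition 1.** *Let $\mu_1,\dots,\mu_m$ be i.i.d. with a continuous distribution function. Let $\tilde\epsilon_1,\dots,\tilde\epsilon_m$ be any real random variables on the same probability space, not depending on $t$, and put $\lambda_i=t\mu_i+\tilde\epsilon_i$. Then, for every game $v=[\tilde q;w_1,\dots,w_m]$ as above and every delegate $i$,*

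$$\lim_{t\to\infty}\pi_i(t)=\phi_i(v).$$

*In particular, $\pi_i(t)/\pi_j(t)\to\phi_i(v)/\phi_j(v)$ whenever $\phi_j(v)>0$.*

*Proof.* Being independent and atomless, $\mu_1,\dots,\mu_m$ are almost surely distinct, and by symmetry all their orderings are equally likely. So $i$ is pivotal in the ordering of $\boldsymbol\mu=(\mu_1,\dots,\mu_m)$ with probability $\phi_i(v)$. For $a<b$ we have, almost surely,

$$\lambda_a-\lambda_b=(\mu_a-\mu_b)(t-T_{ab}),\qquad\text{where } T_{ab}=\frac{\tilde\epsilon_b-\tilde\epsilon_a}{\mu_a-\mu_b}. \tag{4}$$

If $t$ exceeds $T=\max_{a<b}T_{ab}$, then $\boldsymbol\lambda$ and $\boldsymbol\mu$ thus have the same ordering and the same pivotal delegate. Hence

$$|\pi_i(t)-\phi_i(v)|\le\Pr(T\ge t), \tag{5}$$

and this tends to $0$ as $t\to\infty$ because $T$ is almost surely finite. $\square$

The last crossing time $T$ does not involve the weights or the quota, so the convergence is uniform over voting rules. The proof also applies unchanged if the $\mu_i$ are merely exchangeable and almost surely distinct.

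KMN state the linear Shapley rule for large populations, using $t\to\infty$ as a stand-in for growing constituencies. Inequality (5) allows one to treat large populations directly, at any fixed $t>0$. Say that $G$ has a *unique median* $M$ if $G(M-s)<1/2<G(M+s)$ for all $s>0$. This holds under KMN's assumption of a density that is positive and continuous at the median.

**Corollary 1 (Linear Shapley rule).** *In the model of Section 3, fix $m$, $t>0$, and continuous $H$ and $G$, where $G$ has a unique median. For every $\eta>0$ there is an $N$ such that, whenever $n_1,\dots,n_m\ge N$,*

$$|n_i\,p^l-\phi_i(v)|\le\eta$$

*for every voting rule $v$, every $i$ and every $l\in\mathcal C_i$. If in addition $\phi(v)=(n_1,\dots,n_m)/n$, then $|n\,p^l-1|\le m!\,\eta$ for every voter $l$.*

*Proof.* By (2) and (5), the first claim follows from $\Pr(T\ge t)\le\eta$. For any $\delta>0$,

$$\Pr(T\ge t)\le\Pr\Bigl(\min_{a<b}|\mu_a-\mu_b|\le\delta\Bigr)+\sum_{a=1}^m\Pr\bigl(|\tilde\epsilon_a-M|>t\delta/2\bigr).$$

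The $\mu_a$ are almost surely distinct, so $\delta$ can be chosen to make the first term at most $\eta/2$. Put $s=t\delta/2$. We have $|\tilde\epsilon_a-M|\le s$ whenever fewer than half of the individual shocks in $\mathcal C_a$ are at most $M-s$ and more than half are at most $M+s$. By the weak law of large numbers, the probability of this tends to $1$ as $n_a\to\infty$. So the sum is at most $\eta/2$ if $N$ is large.

For the second claim, divide the first by $n_i/n=\phi_i(v)$. This number is a positive integer multiple of $1/m!$, and hence at least $1/m!$. $\square$

## 6 Discussion

Bounded densities and finite moments are not needed for convergence, but they do control its speed. KMN's proof gives an error of order $t^{-2/3}$. The crossing times give a better order under weaker conditions.

**Proposition 2.** *In the setting of Proposition 1, suppose that the $\mu_i$ have a density bounded by $k$, that the vector $(\tilde\epsilon_1,\dots,\tilde\epsilon_m)$ is independent of $\boldsymbol\mu$, and that the $\tilde\epsilon_i$ have finite first moments. Then, for all $t>0$ and all $i$,*

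$$|\pi_i(t)-\phi_i(v)|\le\frac kt\sum_{a<b}\mathbf E\,|\tilde\epsilon_a-\tilde\epsilon_b| . \tag{6}$$

*Proof.* If $T_{ab}\ge t$, then $\mu_a$ lies between $\mu_b$ and $\mu_b+(\tilde\epsilon_b-\tilde\epsilon_a)/t$. Conditionally on $\mu_b$, $\tilde\epsilon_a$ and $\tilde\epsilon_b$, this has probability at most $k|\tilde\epsilon_a-\tilde\epsilon_b|/t$. Take expectations, sum over all pairs $a<b$, and apply (5). $\square$

One example shows the limits of both propositions. Let $m=2$, $w_1=w_2=1$ and $q=0.5$. The right-hand delegate is then pivotal, and $\phi(v)=(1/2,1/2)$. With constants $\tilde\epsilon_1=1$ and $\tilde\epsilon_2=0$, we get $\pi_1(t)=\Pr(\mu_2-\mu_1<1/t)$.

If the $\mu_i$ are independent and uniform on $[0,1]$, all hypotheses of KMN's proposition hold, and

$$\pi_1(t)-\phi_1(v)=\frac1t-\frac1{2t^2}\qquad\text{for } t\ge1 .$$

The bound (6) equals $1/t$ here. So neither its order nor its numerical factor can be improved in general.

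If instead the common distribution of the $\mu_i$ has an atom, then

$$\lim_{t\to\infty}\pi_1(t)=\Pr(\mu_2\le\mu_1)=\frac12+\frac12\Pr(\mu_1=\mu_2)>\phi_1(v).$$

For i.i.d. constituency shocks, continuity of $H$ is therefore necessary as well as sufficient for convergence to the Shapley value in every game and for all noise terms.

## 7 Concluding Remarks

KMN's limit theorem rests on two facts. The constituency shocks put the delegates in uniformly random order, and for almost every realization a finite value of $t$ makes that order prevail. The size of the noise and its dependence on the shocks affect only how large this value is.

The proof leaves the practical side of the linear Shapley rule as it was. Weights whose Shapley value exactly matches the population shares need not exist, and finding a good approximation remains the inverse problem that KMN discuss.
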